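# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF NONLINEAR CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Han, Liu, Sun, Yin, and Yuan [*SIAM J. Optim.*, 10 (1999), pp. 345–358] proved that a conjugate gradient method with descent directions, strong Wolfe steps, nonnegative parameters, and Property $(*)$ satisfies $\liminf\|g_k\|=0$, provided that the level set is bounded and the gradient is Lipschitz continuous near it. Their argument, like that of Gilbert and Nocedal, estimates blocks of consecutive iterations. This paper gives a self-contained proof that only compares each iteration with the one before. If the method failed to converge, the quantity $\log\|d_k\|-Cx_k^Td_k/\|d_k\|$, for a suitable constant $C$, would tend to $+\infty$ and yet eventually decrease at every step.

The general summability theorem of the same authors, for descent directions and strong Wolfe steps, is also derived from a single inequality. Both theorems are proved under their original hypotheses.

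**Key words.** conjugate gradient method, global convergence, strong Wolfe line search, potential function

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

Let $f:R^n\to R$ be a continuously differentiable function with gradient $g$. A conjugate gradient method for the problem

$$\min f(x) \tag{1.1}$$

starts from a point $x_1$ and computes

$$x_{k+1}=x_k+\lambda_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Here $g_k=g(x_k)$, the step-length $\lambda_k>0$ comes from a line search, and the scalar $\beta_k$ specifies the method. With $\|\cdot\|$ the Euclidean norm, the choices of Fletcher and Reeves [5] and of Polak and Ribière [8] are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PR}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{1.4}$$

We suppose that no $g_k$ vanishes, since otherwise a stationary point has been found. By global convergence we mean that

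$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Al-Baali [1] obtained (1.5) for the Fletcher–Reeves method with a sufficiently accurate strong Wolfe line search. For the Polak–Ribière method, Powell [9] showed that (1.5) can fail even with exact line searches. Gilbert and Nocedal [6] recovered convergence on bounded level sets for a class of methods that includes $\beta_k=\max\{0,\beta_k^{\rm PR}\}$, under the *sufficient descent condition*

$$-g_k^Td_k\ge c\|g_k\|^2,\qquad c>0. \tag{1.6}$$

Dai, Han, Liu, Sun, Yin, and Yuan [3] then showed that, with strong Wolfe steps, plain descent is enough. They proved a summability theorem valid for arbitrary $\beta_k$ [3, Theorem 2.3] and used it to remove (1.6) from the result of Gilbert and Nocedal [3, Theorem 3.5]. These are the two theorems whose proofs we simplify.

The proofs for Polak–Ribière-type methods in [6] and [3] have three parts. The changes in the unit search directions are shown to be square summable. Products of the $\beta_k$ are then estimated to find arbitrarily late blocks of $\Delta$ iterations in which most steps are long. Finally, $\Delta$ is chosen so that such a block cannot fit in the level set. The most economical earlier version known to us is that of Hager and Zhang [7], given for a method satisfying (1.6). They bound the total length of the steps in a block, and then bound $\|d_k\|$ by applying the arithmetic–geometric mean inequality to products over blocks.

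We keep the geometric insight of Gilbert and Nocedal: long directions turn slowly, so in a bounded set the steps cannot stay long. Our contribution is a potential function that expresses this in one step and makes the blocks, the counting, and the products unnecessary. Section 2 proves the summability theorem. Section 3 treats the Fletcher–Reeves- and Polak–Ribière-type methods, the main proof being that of Theorem 3.3. The last section compares the arguments. None of our proofs relies on a cited result.

## 2. General conjugate gradient methods.

In this section $\beta_k$ is arbitrary, and the directions are only required to satisfy the *descent condition*

$$g_k^Td_k<0\quad\text{for all }k\ge1. \tag{2.1}$$

The hypotheses on $f$ are those of [3].

ASSUMPTION 2.1. *On the level set $\mathcal L=\{x: f(x)\le f(x_1)\}$, the function $f$ has a finite lower bound. Moreover, there is a constant $L>0$ such that*

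$$\|g(x)-g(y)\|\le L\|x-y\| \tag{2.2}$$

*for all $x,y$ in a neighborhood of $\mathcal L$.*

Fix $0<\rho<\sigma<1$. The *Wolfe conditions* are

$$f(x_{k+1})\le f(x_k)+\rho\lambda_kg_k^Td_k, \tag{2.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

In the *strong Wolfe conditions*, (2.4) is strengthened to

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.5}$$

Under (2.1) we have $d_k\ne0$, and we write

$$u_k=\frac{d_k}{\|d_k\|},\qquad s_k=x_{k+1}-x_k=\|s_k\|u_k,\qquad z_k=-g_k^Tu_k>0.$$

We begin with the classical lemma of Zoutendijk [11] and Wolfe [10], together with its usual proof.

LEMMA 2.2. *Let Assumption 2.1 hold, and let the iteration (1.2) satisfy (2.1) and the Wolfe conditions. Then $\sum_k z_k^2<+\infty$.*

*Proof.* By (2.1) and (2.3), all iterates lie in $\mathcal L$. From (2.4) and (2.2),

$$(1-\sigma)z_k\le(g_{k+1}-g_k)^Tu_k\le L\|s_k\|.$$

Hence (2.3) gives $f(x_k)-f(x_{k+1})\ge\rho\|s_k\|z_k\ge\rho(1-\sigma)z_k^2/L$. Sum over $k$ and use the lower bound on $f$. □

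The next statement is [3, Theorem 2.3].

THEOREM 2.3. *Let Assumption 2.1 hold, and let the method (1.2)–(1.3) satisfy (2.1) and the strong Wolfe conditions. If (1.5) fails, then*

$$\sum_{k=1}^\infty\frac{\|g_k\|^4}{\|d_k\|^2}<+\infty, \tag{2.6}$$

*and in particular $\|d_k\|\to\infty$.*

*Proof.* For $k\ge2$, put $w_k=z_k+z_{k-1}$. By Lemma 2.2, $\sum_k w_k^2<+\infty$. Using (2.5) and $\beta_kd_{k-1}=d_k+g_k$, we get

$$\begin{aligned}
\|g_k\|^2&=-g_k^Td_k+\beta_kg_k^Td_{k-1}\\
&\le z_k\|d_k\|+\sigma z_{k-1}\|\beta_kd_{k-1}\|\le w_k\bigl(\|d_k\|+\|g_k\|\bigr).
\end{aligned} \tag{2.7}$$

If (1.5) fails, then $w_k\le\|g_k\|/2$ for all large $k$. For these $k$, (2.7) gives $\|g_k\|^2/\|d_k\|\le2w_k$, which proves (2.6). Since $\liminf\|g_k\|>0$, it follows that $\|d_k\|\to\infty$. □

The use of two consecutive terms of Zoutendijk's series comes from [3] and from Dai and Yuan [4]. The saving here is that the triangle inequality takes the place of the expansion of $\|d_k\|^2$ and the quadratic estimates that follow it.

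## 3. Convergence of the two classes of methods.

Each proof in this section is by contradiction. Since no $g_k$ vanishes, the failure of (1.5) means that there is a $\gamma>0$ with

$$\|g_k\|\ge\gamma\quad\text{for all }k. \tag{3.1}$$

We first record the result on Fletcher–Reeves-type methods [3, Theorem 3.1], so that all the convergence theorems of [3] are covered. Its proof is a condensed form of the argument in [1, 3], and it is not used later.

THEOREM 3.1. *Let Assumption 2.1 hold, and let the method (1.2)–(1.3) satisfy the strong Wolfe conditions. Suppose that, for some constant $c_2>0$ and all $k\ge2$,*

$$\sigma|\beta_k|\le\tfrac12\beta_k^{\rm FR},\qquad \|g_k\|^2\sum_{j=2}^k\prod_{i=j}^k\left(\frac{\beta_i}{\beta_i^{\rm FR}}\right)^2\le c_2k. \tag{3.2}$$

*Then (1.5) holds.*

*Proof.* Put $q_k=-g_k^Td_k/\|g_k\|^2$. Then $q_1=1$, and (1.3), (2.5), and (3.2) give $|q_k-1|\le q_{k-1}/2$. By induction $0<q_k<2$, so (2.1) holds.

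Assume (3.1) and put $T_k=\|d_k\|^2/\|g_k\|^4$, so that $T_1\le1/\gamma^2$. Taking squared norms in $d_k+g_k=\beta_kd_{k-1}$ gives

$$T_k=\left(\frac{\beta_k}{\beta_k^{\rm FR}}\right)^2T_{k-1}+\frac{2q_k-1}{\|g_k\|^2}\le\left(\frac{\beta_k}{\beta_k^{\rm FR}}\right)^2T_{k-1}+\frac3{\gamma^2}.$$

Iterating and using (3.2), we find $T_k\le3\gamma^{-2}(1+c_2k/\gamma^2)$. Thus $\sum_k1/T_k$ diverges, contrary to Theorem 2.3. □

We turn to the Polak–Ribière-type methods, for which one more hypothesis on $f$ is made.

ASSUMPTION 3.2. *There is a constant $B$ such that $\|x\|\le B$ for all $x\in\mathcal L$.*

Together with (2.2), this gives $\|g(x)\|\le\bar\gamma:=\|g_1\|+2LB$ on $\mathcal L$. The class of methods is defined by the following condition of Gilbert and Nocedal [6].

PROPERTY $(*)$. *Whenever $0<\gamma\le\|g_k\|\le\bar\gamma$ for all $k$, there are constants $b>1$ and $\delta>0$ such that, for all $k\ge2$,*

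$$|\beta_k|\le b,\qquad\text{and}\qquad\|s_{k-1}\|\le\delta\ \Longrightarrow\ |\beta_k|\le\frac1{2b}. \tag{3.3}$$

We can now prove the main theorem, which is [3, Theorem 3.5].

THEOREM 3.3. *Let Assumptions 2.1 and 3.2 hold. Suppose that the method (1.2)–(1.3) satisfies (2.1) and the strong Wolfe conditions, has Property $(*)$, and has $\beta_k\ge0$ for all $k\ge 2$. Then (1.5) holds.*

*Proof.* Assume (3.1). The iterates lie in $\mathcal L$, so $\|x_k\|\le B$ and $\|g_k\|\le\bar\gamma$, while $\|d_k\|\to\infty$ by Theorem 2.3. Division of (1.3) by $\|d_k\|$ gives

$$r_ku_{k-1}-u_k=\frac{g_k}{\|d_k\|}\to0,\qquad\text{where }r_k=\frac{\beta_k\|d_{k-1}\|}{\|d_k\|}. \tag{3.4}$$

Since the $u_k$ are unit vectors and $r_k\ge0$, it follows that

$$r_k\to1\qquad\text{and}\qquad u_k-u_{k-1}\to0. \tag{3.5}$$

In particular, $\beta_k>0$ for all large $k$. For these $k$, with $C=\delta^{-1}\log(2b)$, we have

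$$\log\beta_k-C\|s_{k-1}\|\le-\log2. \tag{3.6}$$

Indeed, if $\|s_{k-1}\|\le\delta$, then $\beta_k\le1/2$ by (3.3). Otherwise $C\|s_{k-1}\|\ge\log(2b)$ and $\beta_k\le b$.

Now define

$$V_k=\log\|d_k\|-Cx_k^Tu_k. \tag{3.7}$$

Because $(x_k-x_{k-1})^Tu_{k-1}=\|s_{k-1}\|$, we have, for all large $k$,

$$V_k-V_{k-1}=\bigl(\log\beta_k-C\|s_{k-1}\|\bigr)-\log r_k-Cx_k^T(u_k-u_{k-1}). \tag{3.8}$$

The first term is at most $-\log2$ by (3.6). The other two tend to zero by (3.5) and the bound $\|x_k\|\le B$. So $V_k$ is eventually decreasing. This is impossible, because $V_k\ge\log\|d_k\|-CB\to+\infty$. □

As observed in [6], the choice $\beta_k=\max\{0,\beta_k^{\rm PR}\}$ has Property $(*)$ in this setting. Indeed, (2.2) and (3.1) give $0\le\beta_k\le K\|s_{k-1}\|\le 2BK$ with $K=L\bar\gamma/\gamma^2$, so (3.3) holds with $b=\max\{2,2BK\}$ and $\delta=1/(2bK)$.

The proof of Theorem 3.3 uses less than its hypotheses provide. In particular, it also covers Wolfe steps under (1.6), as in [6], and negative parameters truncated in the manner of [7].

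PROPOSITION 3.4. *Let Assumption 2.1 hold, and let the method (1.2)–(1.3) have bounded iterates. Let it satisfy either (2.1) and the strong Wolfe conditions, or (1.6) and the Wolfe conditions. Suppose that, whenever (3.1) holds, there are constants $M\ge0$, $0<\theta<1<b$, and $\delta>0$ such that, for all $k\ge2$,*

$$-\frac{M}{\|d_{k-1}\|}\le\beta_k\le b,\qquad\text{and}\qquad\|s_{k-1}\|\le\delta\ \Longrightarrow\ \beta_k\le\theta. \tag{3.9}$$

*Then (1.5) holds.*

*Proof.* Assume (3.1). The gradients $g_k$ are bounded by (2.2). We have $\|d_k\|\to\infty$, in the first case by Theorem 2.3, and in the second because $c\gamma^2/\|d_k\|\le z_k\to0$. Thus (3.4) holds and gives $|r_k|\to1$. Since $r_k\ge-M/\|d_k\|$, we again obtain (3.5). With $C=\delta^{-1}\log(b/\theta)$, inequality (3.6) holds with $\log\theta<0$ in place of $-\log2$. Identity (3.8) then yields the same contradiction. □

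## 4. Discussions.

In the proof of Theorem 3.3, the single identity (3.8) replaces both the lemma on the frequency of long steps [3, Lemma 3.4], which is taken there from [6] without proof, and the block estimates [3, (3.19)–(3.25)]. It likewise replaces the two block estimates of [7]. No block length is chosen, and the recurrence for $\|d_k\|$ is never unrolled. The proof also needs less from the line search. Once the iterates are known to be bounded, it uses only $\|d_k\|\to\infty$, and not the convergence of $\sum\|d_k\|^{-2}$ or of $\sum\|u_k-u_{k-1}\|^2$.

The term $x_k^Tu_k$ has a classical counterpart. Differentiating the inner product of position and unit tangent is the standard way to bound the length of a curve in a ball in terms of its total curvature; see Chakerian [2]. Here this term grows by the length of each step, up to an error that tends to zero, while Property $(*)$ says that $\log\|d_k\|$ can grow only when a long step is taken. We have not seen the combination (3.7) in earlier work on conjugate gradient methods.

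The proof also shows where the two restrictions on Polak–Ribière-type methods enter. Boundedness of the iterates and gradients gives the limit in (3.4) and controls the terms containing $x_k$ in (3.7) and (3.8). The sign of $\beta_k$ serves only to exclude $-1$ as a limit point of $r_k$, that is, to prevent a long direction from being reversed. These are the two ways in which convergence fails in the examples of [3, section 4]: in one the iterates escape to infinity, and in the other the directions reverse infinitely often.
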